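# Metric Learning for Categorical Features: The Statistical Price of Valid Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training of a Mahalanobis distance on categorical data perturbs the encoded instances, and the perturbed vectors often encode no instance at all. An obvious correction is to confine the adversary to valid instances. In this paper, we determine what this correction costs in generalization. Consider $p$ nominal variables encoded in dimension $P$, and triplets that some metric orders correctly even after $\varepsilon\le p/48$ variables of the anchor are changed. We prove that the minimax risk from $n$ triplets has order $\min\{1,D/n\}$, where $D=P^2\min\{1,p/\varepsilon^2\}$ can be linear in $P$. However, for learners that must return a Mahalanobis distance, the order is $\min\{1,P^2/n\}$, as if there were no margin. The gap closes up to logarithmic factors when the adversary may create invalid codes: every metric that withstands this adversary on the sample generalizes, without regularization. Valid perturbations give the same guarantee if they act on all three instances and the learned interactions between variables are then shrunk.

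**Keywords:** Metric learning · Categorical data · Adversarial training · Proper learning.

## 1 Introduction

Triplet-based metric learning seeks a distance under which each instance, called the anchor, is nearer to a target neighbor than to an impostor [17]. A Mahalanobis distance in dimension $P$ has about $P^2/2$ parameters. This is a serious burden for categorical data, whose encodings are long and whose samples are often small.

Yang, Dong, Guo and Xue [19] address this setting with MLadv, which asks triplets to remain correctly ordered when several coordinates of the encoded anchor move by one unit. They impose no distance margin on the perturbed triplets, arguing that the perturbation already plays that role. Their perturbation set preserves integrality, but it does not preserve the encoding. For example, it can turn the code $[1,0,0]$ of a nominal variable into $[1,1,0]$ or $[1,0,-1]$.

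A faithful model of ambiguity would only replace one level by another, and the literature on tabular data recommends such constraints [12]. This raises a question: *does a perturbation still act as a margin if it must produce a valid instance?*

This paper shows that the answer depends on what the learner has to return. Firstly, we find the minimax risk of unrestricted predictors up to a constant. It is the same for valid and invalid perturbations, and it improves once about $\sqrt p$ of the $p$ variables may change. Secondly, we prove that under valid perturbations no learner that returns a metric obtains any of this improvement, whatever its loss or regularizer. Thirdly, we show that the perturbation set of MLadv yields the improvement, up to logarithms, for every metric that fits the sample robustly. Finally, we recover this guarantee with valid perturbations of whole triplets.

## 2 Related Work

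Two lines of research are closest to the question above.

*Margins in metric learning.* The Rademacher bounds of [5] and their adversarial versions [18, 19] depend on a norm of the parameters. The instance-space margin is analyzed in [20] through a covering of the instance space, whose size is exponential in the dimension. Without norm constraints, the best bound that we know for our setting is $O(P^2/n)$, from counting parameters. For embeddings of a finite set with a margin on the *ratio* of distances, Arvanitakis et al. [3] obtain the optimal VC dimension, improving on [1]. They round an embedding to one dimension and then apply a Rademacher bound. Our Lemma 2 follows this plan, but their rounding does not apply, because robustness to changed variables implies no margin on the ratio. We sample variables instead, as voters are sampled in [11], and combine different sample sizes through an identity for random walks.

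*Constrained adversaries and improper learning.* Adversaries that respect domain constraints are studied in [12], adversaries confined to a data manifold in [13], and feature deletion in [8]. Abstract classes are known for which learning requires an improper predictor, both under the robust loss [10] and for partial concepts [2]. Our separation concerns the ordinary error on unperturbed triplets, and it holds for the convex class of Mahalanobis distances. To our knowledge, it has not been observed that the validity of perturbations decides whether such a separation occurs.

## 3 Methodology

We first define the learning problem and three adversaries. We then explain their geometric difference and state the results.

### 3.1 Preliminaries

Each instance has $p$ nominal variables with $K\ge2$ levels. It is represented by its 1-of-$K$ code $x\in\{0,1\}^P$, where $P=pK$. Ordinal encodings are treated in Sec. 4. For $w\in\mathbb R^P$, let $w_{(r)}$ denote the block belonging to variable $r$. A positive semidefinite (PSD) matrix $M$ defines the metric $d_M^2(x,x')=(x-x')^TM(x-x')$.

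A triplet $t=(x,x',x'')$ has label $y=1$ if the anchor $x$ should be nearer to $x'$, and $y=-1$ if it should be nearer to $x''$. Its score is

$$s_M(t)=\tfrac12\big[d_M^2(x,x'')-d_M^2(x,x')\big]=u^TMv,\qquad u=x-\tfrac{x'+x''}2,\quad v=x'-x''. \tag{1}$$

The learner receives $n$ independent labeled triplets from a distribution $\mathcal D$. The risk of a metric is $R(M)=\mathbb P(y\,s_M(t)\le0)$. Breaking ties by a fair coin would change only constants. Throughout, $C$ denotes an absolute constant, and $\asymp$ denotes equality up to absolute constant factors.

### 3.2 Valid and Invalid Perturbations

Fix an integer $1\le\varepsilon\le p/48$. We consider the following adversaries.

- The **valid** adversary changes the levels of at most $\varepsilon$ variables of the anchor.
- The **code** adversary adds to the anchor any $\delta$ with $\|\delta\|_\infty\le1$ and $\|\delta\|_1\le2\varepsilon$. This is the adversary of MLadv. The budget is doubled because a change of level moves two coordinates.
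- The **joint** adversary chooses at most $\varepsilon$ variables and resets their levels arbitrarily in all three instances.

The code and joint adversaries can each perform every valid attack. A metric *withstands* an adversary $\mathsf A$ on $(t,y)$ if $y\,s_M>0$ after every attack, including the empty one. Let $\tilde R_n^{\mathsf A}(M)$ be the fraction of the sample on which this fails. We call $\mathcal D$ *$\mathsf A$-realizable* if some metric withstands $\mathsf A$ almost surely.

The minimax risk $\mathcal E^{\mathsf A}_{\rm any}(n)$ is the smallest expected error that a learner can guarantee over all $\mathsf A$-realizable distributions. The quantity $\mathcal E^{\mathsf A}_{\rm metric}(n)$ is defined likewise for learners that return a PSD matrix. Learners may be randomized, and errors are always measured on unperturbed triplets.

### 3.3 Geometric Interpretation

By Eq. 1, a perturbation $\delta$ of the anchor changes the score by $\delta^TMv$. The code adversary can move in both directions along every coordinate, so it detects every large entry of $Mv$. In contrast, an instance is a vertex of a product of simplices, and the valid adversary can only move within that polytope. If adopting a level would greatly help the anchor, the adversary has no use for it. The corresponding entry of $Mv$ can then be arbitrarily large, and it can cause an error on a test triplet whose other two instances hold that level.

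A careful learner might hope to avoid such entries. The obstacle is that no symmetric $M$ satisfies all three inequalities

$$z_0^TMc>h_0^TMo,\qquad z_1^TMc>h_1^TMo,\qquad (h_0+h_1)^TMo>c^TM(z_0+z_1), \tag{2}$$

whatever the vectors involved. We construct on the order of $P^2$ such cycles from triplets. By using the undetected entries, a single metric can robustly satisfy the third inequality and a freely chosen one of the first two in every cycle. A learned metric must give up an inequality in each cycle, and in an unseen cycle it can only guess which one.

### 3.4 Theoretical Analysis

The results are expressed through the effective dimension

$$D=P^2\min\{1,\ p/\varepsilon^2\}.$$

When $K$ is bounded and $\varepsilon$ is proportional to $p$, $D$ has order $P$.

**Theorem 1.** *For all $n\ge1$, $\ \mathcal E^{\rm valid}_{\rm any}(n)\asymp\mathcal E^{\rm code}_{\rm any}(n)\asymp\min\{1,D/n\}$.*

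**Theorem 2.** *For all $n\ge1$, $\ \mathcal E^{\rm valid}_{\rm metric}(n)\asymp\min\{1,P^2/n\}$.*

**Theorem 3.** *For any $\mathcal D$ and $0<\alpha<1$, with probability at least $1-\alpha$ every PSD matrix $M$ satisfies*

$$R(M)\le4\tilde R^{\rm code}_n(M)+C\,\frac{D\log P\,\log^2(2n)+\log(1/\alpha)}n. \tag{3}$$

For the last result, let $M^{\rm d}$ keep the $p$ diagonal $K\times K$ blocks of $M$ and set all other entries to zero. Define the PSD matrix

$$M_\gamma=(1-\gamma)M+\gamma M^{\rm d},\qquad\gamma=\varepsilon/(p-1).$$

**Theorem 4.** *Theorem 3 also holds with $R(M_\gamma)$ on the left of Eq. 3 and $\tilde R_n^{\rm joint}(M)$ in place of $\tilde R_n^{\rm code}(M)$.*

The proofs are given in Appendices A–D. Table 1 collects the consequences.

Table 1: Number of triplets needed for a small constant expected error on realizable data. A tilde hides powers of $\log P$.

| Adversary | Any predictor | Mahalanobis distance |
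|---|---|---|
| valid | $\Theta(D)$ | $\Theta(P^2)$ |
| code | $\Theta(D)$ | $\tilde\Theta(D)$ |
| joint | $O(D)$ | $\tilde O(D)$ |

Three points deserve comment. First, no bound involves the norm, rank or condition number of $M$. On code-realizable data, any PSD solution of the convex constraints $y_iu_i^TMv_i\ge1+\|Mv_i\|_{1,[2\varepsilon]}$ is minimax optimal up to logarithms. Here $\|\cdot\|_{1,[k]}$ is the sum of the $k$ largest absolute entries.

Second, code-realizability is a stronger assumption than valid-realizability. Theorem 1 shows that this does not affect the rate of unrestricted prediction. The difference appears only when the output must be a metric.

Third, the choice of training adversary matters even for a fixed distribution. Appendix B ends with a code-realizable example in which a metric withstands all valid attacks on the sample and yet has risk at least $1-Cn/P^2$.

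## 4 Consequences for Ordinal Features

Ordinal variables are encoded in [19] either by OrderedPartitions, with $P=pK$, or as integers, with $P=p$. Their ambiguity mainly concerns adjacent levels. The contrast between the two anchor adversaries persists in this setting.

**Corollary 1.** *Under either ordinal encoding, Theorem 2 holds, even if the valid adversary may only move to adjacent levels. Theorem 3 holds with $D$ replaced by $\min\{P^2,P^3x_{\max}^2/\varepsilon^2\}$, where $x_{\max}=\max_{x,x'}\|x-x'\|_\infty$.*

The proof is given in Appendix E. Under integer encoding, the only invalid unit moves are those that step beyond an end of the scale. Thus merely clipping the perturbed levels to $\{1,\dots,K\}$ can raise the sample complexity of metric learning from nearly linear to quadratic in $p$.

## 5 Conclusions and Future Work

We have shown that a valid perturbation of the anchor acts as a margin for prediction, but gives no worst-case benefit for learning a Mahalanobis distance. The invalid codes generated by MLadv restore the benefit, as do joint perturbations followed by shrinkage.

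Theorems 1 and 2 are sharp up to constants. We have not determined whether the logarithms in Theorem 3 are necessary, and we prove no lower bound for the joint adversary. Our results concern independently sampled triplets. Whether the separation persists for triplets formed from class-labeled instances remains open.

## References

1. Alon, N., Avdiukhin, D., Elboim, D., Fischer, O., Yaroslavtsev, G.: Optimal sample complexity of contrastive learning. In: ICLR (2024)
2. Alon, N., Hanneke, S., Holzman, R., Moran, S.: A theory of PAC learnability of partial concept classes. In: FOCS (2021)
3. Arvanitakis, D., Chatziafratis, V., Luo, Y., Makarychev, K.: Optimal VC dimension of contrastive learning with margin. arXiv:2609.38834 (2026)
4. Calafiore, G., Campi, M.C.: Uncertain convex programs: randomized solutions and confidence levels. Mathematical Programming **102**, 25–46 (2005)
5. Cao, Q., Guo, Z.C., Ying, Y.: Generalization bounds for metric and similarity learning. Machine Learning **102**(1), 115–132 (2016)
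6. Cohen, M.B., Lee, Y.T., Musco, C., Musco, C., Peng, R., Sidford, A.: Uniform sampling for matrix approximation. In: ITCS (2015)
7. Feller, W.: An Introduction to Probability Theory and Its Applications, vol. II. Wiley (1971)
8. Globerson, A., Roweis, S.: Nightmare at test time: robust learning by feature deletion. In: ICML (2006)
9. Haussler, D., Littlestone, N., Warmuth, M.K.: Predicting {0,1}-functions on randomly drawn points. Information and Computation **115**, 248–292 (1994)
10. Montasser, O., Hanneke, S., Srebro, N.: VC classes are adversarially robustly learnable, but only improperly. In: COLT (2019)
11. Schapire, R.E., Freund, Y., Bartlett, P., Lee, W.S.: Boosting the margin. Annals of Statistics **26**, 1651–1686 (1998)
12. Sheatsley, R., Hoak, B., Pauley, E., Beugin, Y., Weisman, M.J., McDaniel, P.: On the robustness of domain constraints. In: CCS (2021)
13. Stutz, D., Hein, M., Schiele, B.: Disentangling adversarial robustness and generalization. In: CVPR (2019)
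14. Szarek, S.J.: On the best constants in the Khinchin inequality. Studia Mathematica **58**, 197–208 (1976)
15. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics **12**, 389–434 (2012)
16. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
17. Weinberger, K.Q., Saul, L.K.: Distance metric learning for large margin nearest neighbor classification. Journal of Machine Learning Research **10**, 207–244 (2009)
18. Wen, W., et al.: Generalization bounds for adversarial metric learning. In: IJCAI (2023)
19. Yang, X., Dong, M., Guo, Y., Xue, J.H.: Metric learning for categorical and ambiguous features: an adversarial method. In: ECML PKDD (2020)
20. Yang, X., Guo, Y., Dong, M., Xue, J.H.: Towards certified robustness of distance metric learning. arXiv:2006.05945 (2020)

# Supplementary Material

## A Proof of the Minimax Rate for Arbitrary Predictors

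A set of triplets is *$\mathsf A$-shattered* if, for each labeling, some metric withstands $\mathsf A$ on all of them. We bound the size of such sets using the following lemma.

**Lemma 1.** *Suppose that the reals $f_1,\dots,f_p$ satisfy $\sum_{r\notin S}f_r>0$ whenever $|S|\le\varepsilon$. Let $W_k=f_{r_1}+\dots+f_{r_k}$, with independent uniform indices. Then*

$$\sum_{k\ge1}\frac{\mathbb P(W_k\le0)}k\le\ln\frac p\varepsilon.$$

*Proof.* Let $\tau$ be the $\varepsilon$th largest $f_r$. Taking $S$ to index the $\varepsilon$ largest values shows that $\tau>0$ and $\sum_r\min(f_r,\tau)>\varepsilon\tau$. Let $W'_k\le W_k$ be the walk with the truncated steps $\min(f_r,\tau)$, started at $W'_0=0$. Put $q_k=\mathbb P(W'_1,\dots,W'_k>0)$.

Reversing the first $k$ steps gives $q_k=\mathbb P(W'_k>\max_{0\le j<k}W'_j)$. Each such record raises the running maximum by at most $\tau$, so

$$m\tau\varepsilon/p\le\mathbb EW'_m\le\tau(q_1+\dots+q_m)\quad\text{for all }m.$$

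Since $q_k$ is nonincreasing, its limit is at least $\varepsilon/p$. Hence $\mathbb P(W_k>0\text{ for all }k\ge1)\ge\varepsilon/p$. For any random walk, the Sparre Andersen–Spitzer formula [7, Ch. XII.7] states that this probability equals $\exp(-\sum_k\mathbb P(W_k\le0)/k)$. ∎

**Lemma 2.** *A valid-shattered set has at most $CD$ triplets.*

*Proof.* Let $t_1,\dots,t_N$ be valid-shattered. The score is linear in $M$, so $N\le P^2$.

Write $s_M(t)=\sum_rf_r$, where $f_r=u_{(r)}^T(Mv)_{(r)}$. On any set $S$ of at most $\varepsilon$ variables, the adversary can copy the levels of $x'$ into the anchor, or those of $x''$. These attacks replace $u_{(r)}$ by $v_{(r)}/2$ and by $-v_{(r)}/2$ for $r\in S$. Their average score is $\sum_{r\notin S}f_r$. Therefore Lemma 1 applies to $(yf_r)$ whenever $M$ withstands the adversary on $(t,y)$.

Set $m=\lceil e\,p^2/\varepsilon^2\rceil$ and $\Phi_M(t)=\sum_{k\le m}k^{-1}\mathbb E\,\mathrm{sign}(W_k)$, with $\mathrm{sign}(0)=-1$. On such a labeled triplet,

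$$y\,\Phi_M(t)\ge\sum_{k\le m}\frac{1-2\mathbb P(yW_k\le0)}k\ge\ln m-2\ln\frac p\varepsilon\ge1.$$

For fixed indices $r_1,\dots,r_k$, the function $W_k$ is linear in at most $kKP$ entries of $M$. Its signs thus form a class of VC dimension at most $kKP$. A $\pm1$-valued class of VC dimension $d$ satisfies $\mathbb E\sup_h\sum_i\sigma_ih(t_i)\le C\sqrt{dN}$ for independent uniform signs $\sigma_i$ [16, Sec. 8.3]. Moving the supremum inside the sum over $k$ and the expectation over indices gives

$$N\le\mathbb E_\sigma\sup_M\sum_i\sigma_i\Phi_M(t_i)\le C\sum_{k\le m}\frac{\sqrt{kKPN}}k\le2C\sqrt{mKPN}.$$

Thus $N=O(mKP)=O(P^2p/\varepsilon^2)$. ∎

**Lemma 3.** *There is a code-shattered set of at least $\max\{2,D/C\}$ triplets.*

*Proof.* Let $q=\lfloor p/3\rfloor\ge16\varepsilon$, $k=\lfloor K/2\rfloor$, and

$$h=\max\big\{1,\big\lfloor\min\{q/100,\ q^2/(5\varepsilon^2)\}\big\rfloor\big\}.$$

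Then $q/\sqrt h>2\varepsilon$.

There is a matrix $U\in\{\pm1\}^{q\times h}$ with $\|U\lambda\|_1\ge q\|\lambda\|_2/2$ for all $\lambda$. This is immediate for $h=1$. Otherwise, take $U$ uniformly at random. For unit $\lambda$, Khinchin's inequality [14] gives $\mathbb E\|U\lambda\|_1\ge q/\sqrt2$. Symmetrization and contraction give

$$\mathbb E\sup_{\|\lambda\|_2=1}\big(\mathbb E\|U\lambda\|_1-\|U\lambda\|_1\big)\le2\sqrt{qh}\le q/5,$$

so a suitable $U$ exists. By the minimax theorem, every $\sigma\in\{\pm1\}^h$ then satisfies

$$\max_{w\in[-1,1]^q}\min_i\sigma_i(U^Tw)_i=\min_{\lambda\ge0,\ \sum\lambda_i=1}\|U\,\mathrm{diag}(\sigma)\lambda\|_1\ge\frac q{2\sqrt h}. \tag{4}$$

Let $z_{r\kappa}$ be the code of level $2\kappa$ minus that of level $2\kappa-1$ in variable $r$. These vectors have disjoint supports. For $b=(j,\kappa')\in[q]\times[k]$, put $\zeta_b^\pm=z_{q+j,\kappa'}\pm z_{2q+j,\kappa'}$. For each $b$, $\kappa\in[k]$ and $i\in[h]$, take a triplet with

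$$v=\zeta_b^+,\qquad u=\tfrac12\zeta_b^-+\sum_{r\le q}U_{ri}z_{r\kappa}.$$

Such a triplet exists. On the first $q$ variables, $x'$ and $x''$ share one level of pair $\kappa$ and $x$ holds the other. The anchor agrees with $x'$ on variable $q+j$ and with $x''$ on variable $2q+j$. Elsewhere all three agree.

Given labels, choose $w^{b\kappa}$ by Eq. 4 for each $(b,\kappa)$, and set

$$\omega_b=\sum_{r\le q,\,\kappa}w^{b\kappa}_rz_{r\kappa},\qquad M=\tfrac14\sum_b(\zeta_b^++\omega_b)(\zeta_b^++\omega_b)^T.$$

Then $Mv=\zeta_b^++\omega_b$ has entries in $[-1,1]$, so an attack changes the score by at most $2\varepsilon$. The score is $2(U^Tw^{b\kappa})_i$, which has the prescribed sign and magnitude at least $q/\sqrt h>2\varepsilon$. The number of triplets is $qk^2h\ge\max\{2,D/C\}$. ∎

*Proof of Theorem 1.*

Step 1: Upper bound. Associate with $M$ the partial classifier that outputs $y$ on $t$ if $M$ withstands the valid adversary on $(t,y)$, and is undefined if neither label qualifies. By Lemma 2, this class has VC dimension $d\le CD$. For a partial class of VC dimension $d$, the one-inclusion predictor has expected error at most $d/(n+1)$ on realizable distributions [2, 9]. Moreover, $\mathcal E^{\rm code}_{\rm any}\le\mathcal E^{\rm valid}_{\rm any}$.

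Step 2: Lower bound. Let the set of Lemma 3 have $m+1$ triplets, and label them uniformly at random. Put $\beta=\min\{1,m/(2n)\}$. Give mass $1-\beta$ to one triplet and mass $\beta/m$ to each of the others. Each of the latter is unseen with probability at least $1/2$, and is then misclassified with probability at least $1/2$. Hence $\mathcal E^{\rm code}_{\rm any}(n)\ge\beta/4$. ∎

## B Proof of the Minimax Rate for Metrics

An *atom* is the code of a level $\ell\ge2$ minus the code of level 1, within one variable. An instance *contains* the atom if it holds level $\ell$ there. Atoms are linearly independent, so we can define $M=L^TL$ by prescribing a linear map $L$ on them.

Let $a$ and $v$ be signed sums of atoms, all from distinct variables. Let $x''$ contain exactly the atoms that have a minus sign in $a$ or $v$. Then $T(a,v)=(x''+a,\ x''+v,\ x'')$ is a triplet of valid instances, and

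$$s_M(T(a,v))=a^TMv-\tfrac12v^TMv. \tag{5}$$

Its anchor contains exactly the positive atoms of $a$ and the negative atoms of $v$.

Put $q=\lfloor p/8\rfloor\ge6\varepsilon$ and $J=q(K-1)\ge P/32$. Select seven disjoint groups of $q$ variables and one further variable, and use them as follows.

- The first four groups give $g_0,g_1,h_0,h_1$. Each is a sum of $q$ atoms, one from every variable of its group.
- The atoms of the other three groups are listed as $(b_{j0})_{j\le J}$, $(b_{j1})_{j\le J}$ and $(c_k)_{k\le J}$.
- The further variable supplies one atom $o$.

Write $z_j=g_0+g_1-b_{j0}-b_{j1}$. Each *cell* $(j,k)\in[J]^2$ carries six triplets, all labeled $+1$. For $\sigma=\pm1$, they are

$$T_i^\sigma=T(g_i-b_{ji}-\sigma h_i,\ c_k+\sigma o)\quad(i=0,1),\qquad T_2^\sigma=T(h_0+h_1-\sigma c_k,\ o+\sigma z_j).$$

The labels could be balanced by randomly exchanging $x'$ with $x''$ and reversing $y$, without affecting the argument.

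**Lemma 4.** *Every PSD matrix errs on at least one triplet of every cell.*

*Proof.* Averaged over $\sigma$, the first term of Eq. 5 equals

$$(g_i-b_{ji})^TMc_k-h_i^TMo\ \text{ for }T_i^\sigma\ (i=0,1),\qquad(h_0+h_1)^TMo-c_k^TMz_j\ \text{ for }T_2^\sigma.$$

The three averages sum to $z_j^TMc_k-c_k^TMz_j=0$. The second term of Eq. 5 is nonpositive. Thus the six scores have a nonpositive sum. ∎

**Lemma 5.** *For each $\theta\in\{0,1\}^{J\times J}$, a single metric withstands the valid adversary on $T_{\theta_{jk}}^\pm$ and $T_2^\pm$ in every cell $(j,k)$.*

*Proof.* Let $\psi,\psi',\psi_1,\dots,\psi_J$ be orthonormal, and let $\eta=1/(2q)\le1/12$. Map every atom of $g_0$ and $g_1$ to $\psi/q$, and every atom of $h_0$ and $h_1$ to $\psi'/q$. Set

$$Lc_k=\eta(\psi+\psi_k),\qquad Lo=\tfrac\eta2\psi',\qquad Lb_{ji}=\psi-\sum_k(-1)^{i+\theta_{jk}}\psi_k.$$

Map all remaining atoms to zero. Then $Lz_j=0$. Also, $\langle Lb_{ji},Lc_k\rangle$ equals $0$ if $i=\theta_{jk}$ and $2\eta$ otherwise. Eq. 5 gives the following values.

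| Triplet | $Lv$ | Score |
|---|---|---|
| $T_{\theta_{jk}}^\sigma$ | $\eta(\psi+\psi_k+\sigma\psi'/2)$ | $\eta/2-9\eta^2/8$ |
| $T_2^\sigma$ | $\eta\psi'/2$ | $\eta-\eta^2/8$ |

Both scores exceed $\eta/3$.

Call $\langle Le,Lv\rangle$ the *weight* of an atom $e$. In both cases, every atom other than the $b$-atoms has weight in $[-\eta/q,\eta/q]$. For $T_2^\sigma$, the $b$-atoms have weight zero. For $T_{\theta_{jk}}^\sigma$, they have nonnegative weight and the anchor contains none of them.

Changing one variable removes at most one atom from the anchor, of weight at most $\eta/q$. It adds at most one atom, of weight at least $-\eta/q$. An attack therefore lowers the score by at most $2\varepsilon\eta/q\le\eta/3$. ∎

*Proof of Theorem 2.*

Step 1: Lower bound. Draw $\theta$ uniformly, and let $\beta=\min\{1,J^2/(2n)\}$. With probability $1-\beta$, an example is the triplet $T_2^+$ of cell $(1,1)$. Otherwise, it is obtained by choosing a uniform cell and then, uniformly, one of its four triplets in Lemma 5. This distribution is valid-realizable for every $\theta$.

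Fix a cell $(j,k)$. With probability at least $1/2$, the second branch never chooses it. Conditional on this event, the learner's output is independent of the uniform bit $\theta_{jk}$. By Lemma 4 the output errs on one of the six triplets, and with probability at least $1/2$ that triplet is among the four in use. Summing over cells, the expected risk is at least

$$J^2\cdot\frac12\cdot\frac12\cdot\frac\beta{4J^2}=\frac\beta{16}.$$

Since $J\ge P/32$, the lower bound follows.

Step 2: Upper bound. We use the standard argument for sampled convex programs [4]. Return the unique PSD matrix of least Frobenius norm satisfying $y_is_M(t_i)\ge1$ for all $i$. The constraints are feasible by realizability and scaling.

Let $\hat M$ be the solution for $n+1$ examples. The $n+1$ halfspaces have a common point, but none in the convex set $\{M\succeq0:\|M\|_F<\|\hat M\|_F\}$. By Helly's theorem, at most $P(P+1)/2$ of the halfspaces already exclude this set. Deleting any other example leaves $\hat M$ unchanged. By exchangeability, the expected risk from $n$ examples is at most $P(P+1)/(2(n+1))$. ∎

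*Remark.* For the example announced in Sec. 3.4, let $\mathcal D$ be uniform on the $J^2$ triplets $T(g_0-b_{j0},c_k)$, labeled $+1$. Given a set $F$ of cells, modify the map of Lemma 5 by setting $Lb_{j1}=0$ and $Lb_{j0}=2\sum_{k:(j,k)\in F}\psi_k$. Let $L$ vanish on the level-1 coordinates, so that the nonzero entries of $Mv$ are weights of atoms. The score is $\eta-\eta^2$ outside $F$ and negative on $F$.

For $F=\emptyset$, we have $\|Mv\|_\infty\le\eta/q$, so $\mathcal D$ is code-realizable. If $F$ is the set of unseen cells, the weight argument of Lemma 5 gives $\tilde R_n^{\rm valid}(M)=0$, whereas $R(M)\ge1-n/J^2$.

## C Proof of the Generalization Bound

We first show that the signed contributions of many triplets can be absorbed by small perturbations of the positive ones.

**Lemma 6.** *Let $u_1,\dots,u_N\in\mathbb R^P$, let $v_1,\dots,v_N\in\mathbb R^P$ be nonzero, and suppose that $N\ge64P\ln(8P)$. Put $\rho=16\sqrt{P\ln(8NP)/N}$. There are weights $\omega_i\ge0$, signs $\sigma_i$, and vectors $\delta_i\in\mathrm{span}\{u_j\}$ for $i\in I=\{i:\sigma_i=1\}$, such that $\sum_{i\in I}\omega_i>0$ and*

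$$\sum_{j}\omega_j\sigma_ju_jv_j^T=\sum_{i\in I}\omega_i\delta_iv_i^T. \tag{6}$$

*Moreover, $\|\delta_{i,B}\|_2\le\rho\max_j\|u_{j,B}\|_2$ for every $i\in I$ and every set $B$ of coordinates.*

*Proof.* The reweighting lemma of Cohen et al. [6, Lemma 1] makes all leverage scores at most $\kappa$ by shrinking at most $P/\kappa$ of the vectors. Take $\kappa=2P/N$. We obtain $\omega_i\in[0,1]$, at least half of them equal to 1, such that $\bar v_i=\omega_iv_i$ and $G=\sum_i\bar v_i\bar v_i^T$ satisfy $\bar v_i^TG^{-1}\bar v_i\le\kappa$. All inverses are taken on the nonzero span of the $\bar v_i$.

Independently assign each index to $Q_1$ or $Q_2$ with equal probability, and give it an independent uniform sign. For $a=1,2$, let $G_a=\sum_{i\in I\cap Q_a}\bar v_i\bar v_i^T$.

The matrix Chernoff bound [15] applies to a sum of independent PSD matrices, each of dimension at most $P$ and norm at most $\kappa$. If the mean of the sum has least eigenvalue $\mu$, then the sum has least eigenvalue below $\mu/2$ with probability at most $Pe^{-\mu/(8\kappa)}$. Apply this to $G^{-1/2}G_aG^{-1/2}$ with $\mu=1/4$. Each event $G_a\succeq G/8$ fails with probability at most $1/8$.

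On that event, define for $i\in I\cap Q_a$

$$\delta_i=\sum_{j\notin Q_a}\sigma_jc_{ij}u_j,\qquad c_{ij}=\bar v_j^TG_a^{-1}\bar v_i.$$

Then $\sum_{i\in I\cap Q_a}\delta_i\bar v_i^T=\sum_{j\notin Q_a}\sigma_ju_j\bar v_j^T$. Adding these identities for $a=1,2$ gives Eq. 6. Furthermore,

$$\sum_jc_{ij}^2\le\bar v_i^TG_a^{-1}GG_a^{-1}\bar v_i\le64\kappa.$$

Condition on the partition and on the signs in $Q_a$. This fixes the $c_{ij}$ and leaves the other signs independent. By Hoeffding's inequality and a union bound, except with probability $1/4$,

$$\delta_{i,[k]}^2\le2\ln(8NP)\sum_jc_{ij}^2u_{j,[k]}^2\quad\text{for all }i\in I\cap Q_a\text{ and all coordinates }k.$$

The total failure probability over $a=1,2$ is at most $3/4$, so a successful outcome exists. Summing over $k\in B$ gives the norm bound. Finally, $G_1\ne0$ gives $\sum_{i\in I}\omega_i>0$. ∎

Define the seminorm $\|w\|_\circ=\sum_r(\max w_{(r)}-\min w_{(r)})$. Call $(t,y)$ *safe* for $M$ if

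$$y\,u^TMv>\frac\varepsilon{3p}\|Mv\|_\circ. \tag{7}$$

Associate with $M$ a partial function on labeled triplets that equals 0 where the triplet is safe, equals 1 where $M$ errs, and is undefined elsewhere.

**Lemma 7.** *These partial functions have VC dimension at most $CD\log P$.*

*Proof.* Suppose that $N$ labeled triplets are shattered, and absorb each label into $v_i$. Then $v_i\ne0$, and $N\le P^2$ by linearity of the score. Since $D\ge P$, we may assume that $N\ge64P\ln(8P)$ and apply Lemma 6.

Every block of every $u_j$ sums to zero and has Euclidean norm at most $\sqrt2$. Hence every block of $\delta_i$ sums to zero and has 1-norm at most $\rho\sqrt{2K}$. It follows that $\delta_i^Tw\le\rho\sqrt{K/2}\,\|w\|_\circ$ for all $w$.

Choose $M$ for which the triplets in $I$ are safe and the others are errors. By Eq. 6,

$$\frac\varepsilon{3p}\sum_{i\in I}\omega_i\|Mv_i\|_\circ<\sum_j\omega_j\sigma_ju_j^TMv_j=\sum_{i\in I}\omega_i\delta_i^TMv_i\le\rho\sqrt{\frac K2}\sum_{i\in I}\omega_i\|Mv_i\|_\circ.$$

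Thus $\rho\sqrt{K/2}>\varepsilon/(3p)$, which gives $N<1152\,(P^2p/\varepsilon^2)\ln(8P^3)$. Together with $N\le P^2$, this proves the claim. ∎

*Proof of Theorem 3.*

Step 1: Reduction to safe triplets. In each block, the code adversary can put $\varepsilon/(3p)$ on a smallest coordinate of $yMv$ and $-\varepsilon/(3p)$ on a largest one. So withstanding it implies Eq. 7. Let $Z(M)$ count the unsafe triplets in the sample. It suffices to prove Eq. 3 with $Z(M)/n$ in place of $\tilde R_n^{\rm code}(M)$.

Step 2: Reduction to a finite class. By the disambiguation theorem of [2], a partial class of VC dimension at most $d$ on $m$ points admits a family of $m^{O(d\log m)}$ total functions that contains an extension of each of its members. By Lemma 7, on any $2n$ labeled triplets we may use a family of size at most $\Gamma$, where $\ln\Gamma\le CD\log P\log^2(2n)$. Fix this family as a function of the unordered set of labeled triplets.

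Step 3: Symmetrization. Put $\xi=36\ln(2\Gamma/\alpha)$, and suppose that some $M$ has $nR(M)>4Z(M)+\xi$. By the Chernoff bound, with probability at least $1/2$ it makes at least $nR(M)/2$ errors on an independent second sample of size $n$. Let its extension have $k$ ones on the first sample and $k'$ on the second. Then $k\le Z(M)$ and $k'>2k+\xi/2$, so

$$k'-k>(k+k')/3,\qquad k+k'>\xi/2.$$

Now exchange corresponding examples of the two samples at random. For a fixed total function, $k+k'$ is unchanged and $k'-k$ is a sum of at most $k+k'$ independent signs. By Hoeffding's inequality, the displayed event has probability at most $e^{-\xi/36}$. The original event therefore has probability at most $2\Gamma e^{-\xi/36}=\alpha$. ∎

## D Proof of the Bound for Joint Perturbations

Appendix C bounds the risk of every metric in terms of its number of unsafe triplets. Theorem 4 therefore follows from the next lemma.

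**Lemma 8.** *If $M$ withstands the joint adversary on $(t,y)$, then $(t,y)$ is safe for $M_\gamma$.*

*Proof.* By exchanging $x'$ and $x''$, assume that $y=1$. Write $M^{\rm o}=M-M^{\rm d}$, so that $M_\gamma=M^{\rm d}+(1-\gamma)M^{\rm o}$, and put $s=u^TM_\gamma v$. Let $S$ be a uniform set of $\varepsilon$ variables. A given variable lies outside $S$ with probability $1-\varepsilon/p$. Conditional on this, any other lies in $S$ with probability $\gamma$. We use two attacks on $S$.

In the first, for each $r\in S$, give $x$ a level minimizing $(M^{\rm o}v)_{(r)}$, and give $x'$ and $x''$ a common level maximizing it. The new $v_{(r)}$ is zero for $r\in S$, and the expected score under $M$ is

$$(1-\varepsilon/p)\big(s-\gamma\|M^{\rm o}v\|_\circ\big).$$

This is positive, so $s>0$ and $\|M^{\rm o}v\|_\circ<ps/\varepsilon$.

In the second, let $\Lambda_r$ be the maximum of $e^TMe$ over differences $e$ between the codes of two levels of variable $r$. For each $r\in S$, order a maximizing pair of levels by an independent fair coin. Give the first level to $x$ and $x''$, and the second to $x'$. The new blocks are $v_{(r)}=\pm e$ and $u_{(r)}=\mp e/2$, so every off-diagonal term involving $S$ has mean zero. The expected score is

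$$(1-\varepsilon/p)\,s-\frac\varepsilon{2p}\sum_r\Lambda_r>0.$$

By the Cauchy–Schwarz inequality for $M$, we get $\|M^{\rm d}v\|_\circ\le\sum_r\Lambda_r<2ps/\varepsilon$.

Adding the two estimates gives $\|M_\gamma v\|_\circ<3ps/\varepsilon$, which is Eq. 7. ∎

## E Proof of Corollary 1

Under OrderedPartitions, the atoms are still linearly independent, so Lemmas 4 and 5 apply unchanged. Under integer encoding, use only levels 1 and $K$ in the construction. There is then one atom per variable, and $J=q\ge P/16$. A change of level removes a fraction of an atom that the anchor contains, or adds a fraction of one that it lacks. The estimate in Lemma 5 is therefore unchanged. Restricting the adversary to adjacent levels preserves realizability of the hard distributions. The upper bound of Theorem 2 uses neither the encoding nor the adversary.

For Theorem 3, the code adversary can use every $\delta$ with $\|\delta\|_\infty\le2\varepsilon/P$. Replace the right side of Eq. 7 by $(2\varepsilon/P)\|Mv\|_1$. Applied to single coordinates, Lemma 6 gives $\delta_i^Tw\le\rho\,x_{\max}\|w\|_1$. The argument of Lemma 7 then bounds the VC dimension by $C\min\{P^2,P^3x_{\max}^2/\varepsilon^2\}\log P$, and Steps 2 and 3 of Appendix C complete the proof. ∎
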